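\documentclass[graybox]{svmult}

\usepackage{mathptmx,amsmath,amssymb,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\lb}{\lambda}
\newcommand{\lt}{\tilde{\lambda}}
\newcommand{\zt}{\tilde{z}}
\newcommand{\eb}{\bar{\eta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eproof}{\hfill$\square$}

\begin{document}

\title*{Penalty Updates Alone Give ADMM the Optimal Dual Rate at Every Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Horizon-Free Penalty Rule for ADMM}
\institute{}
\maketitle

\abstract{We construct one explicit sequence of penalty parameters for the standard ADMM, independent of the problem and of the number of iterations.
On fully nonsmooth convex problems with bounded domains and a Slater point, it gives \emph{every} multiplier iterate a dual objective residual of order $1/k$.
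When $k$ is a power of two, the KKT residual and the primal objective residual of the current iterate are also of order $1/k$.
No smoothing, momentum, anchoring or averaging is used.
The order of the dual bound is optimal. A constant penalty guarantees only $k^{-1/2}$, and no monotone sequence improves on $k^{-3/4}$.
The proof rests on a quantity that cannot grow much when the penalty varies slowly.
The same tool gives ADMM a geometry-independent $\mathcal{O}(1/k)$ rate for two-set convex feasibility.}

\section{Introduction}\label{sec:intro}
This paper concerns the constrained convex problem
\begin{equation}\label{eq:primal}
f^{\star} := \min_{x=(u,v)}\big\{ f(x) := g(u) + h(v) ~\mid~ Au + Bv = c \big\},
\end{equation}
where $g$ and $h$ are proper, closed and convex functions on Euclidean spaces, and $c\in\R^n$.
Neither function is assumed to be smooth or strongly convex.
We write its dual as
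\begin{equation}\label{eq:dual}
d^{\star} := \min_{\lb\in\R^n}\big\{ d(\lb) := \varphi(\lb) + \psi(\lb)\big\},
\end{equation}
where $\varphi(\lb) := g^{*}(A^{\top}\lb)$ and $\psi(\lb) := h^{*}(B^{\top}\lb) - \ip{c,\lb}$.

With a constant penalty, the alternating direction method of multipliers (ADMM) has the worst-case rate $k^{-1/2}$ at its last iterate \cite{DavisYin}.
Tran-Dinh and Cevher \cite{TC} designed a smoothing ADMM (SADMM) whose rate is $\mathcal{O}(1/k)$ for all $k$ when $\dom f$ is bounded.
It adds smoothing, dual momentum and primal averaging to ADMM, and it updates the penalty by a fixed formula that does not involve the final iteration count.
They single out this update, which decreases the penalty, as an unusual feature of their method.
They also observe that, on a feasibility problem, SADMM is insensitive to the angle between the sets, while ADMM slows down whatever constant penalty is used.

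These observations suggest the following question.
\begin{quote}
\emph{Remove everything from SADMM except the freedom to prescribe the penalty at each iteration. Can one still guarantee $\mathcal{O}(1/k)$ for all $k$ simultaneously?}
\end{quote}
The requirement ``for all $k$'' is the difficult part.
Penalties must be large on average for the multiplier to travel, and they must become small to suppress its oscillations.
A method that never stops therefore has to raise the penalty again and again without losing the accuracy it has reached.
We show that this can be done.

\vspace{1ex}
\noindent\textbf{Our contributions:}
\begin{itemize}
\item[(a)] (\textit{Theory}) We prove an inequality that describes how the ADMM residual responds to an arbitrary change of the penalty (Lemma~\ref{le:action}).

\item[(b)] (\textit{Algorithm and guarantees}) We give a cyclic penalty rule for which $d(\lb^k)-d^{\star}=\mathcal{O}(1/k)$ for all $k$, under bounded domains and the Slater condition.
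At $k=1,2,4,8,\dots$, the unaveraged iterate also has KKT residual and primal objective residual $\mathcal{O}(1/k)$ (Theorem~\ref{th:main}).

\item[(c)] (\textit{Lower bounds}) No penalty sequence improves the order $1/k$, and no monotone sequence attains $o(k^{-3/4})$.
Without bounded domains, no sequence improves the order $k^{-1/2}$ of the KKT residual (Theorem~\ref{th:lower}).

\item[(d)] (\textit{Special case}) For any two intersecting closed convex sets, the penalty $1/(k(k+1))$ yields infeasibility at most $3R/(k+1)$, where $R$ is the initial distance to the intersection (Theorem~\ref{th:feas}).
\end{itemize}
Two points delimit the result in (b).

(i)~(\textit{Problem constants})
The bound involves the radius of a dual sublevel set, which is finite under the Slater condition.
In terms of the initial distance alone, we obtain $\mathcal{O}(\log k/k)$.

(ii)~(\textit{Absolute constant})
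Our proof produces a very large absolute constant.
The theorem identifies the attainable order, and we make no claim about practical speed.

\vspace{1ex}
\noindent\textbf{Paper organization:}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:action} contains the estimates that hold for arbitrary penalties.
Section~\ref{sec:alg} presents the new rule and its convergence.
Sections~\ref{sec:lower} and \ref{sec:feas} treat lower bounds and feasibility.
Section~\ref{sec:discussion} compares the results with earlier work.
All proofs are in the appendix.

\vspace{1ex}
\noindent\textbf{Notation:}
Norms are Euclidean, and $(t)_+:=\max\{t,0\}$.
For a closed convex set $\mathcal{C}$, we denote its projection by $\pi_{\mathcal{C}}$ and its distance function by $d_{\mathcal{C}}$.
We write $s\lesssim t$ when $t\geq0$ and $s\leq Ct$ for an absolute constant $C$.

\section{Preliminaries: ADMM with a variable penalty}\label{sec:prelim}

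\subsection{Basic assumptions}
The Lagrange function of \eqref{eq:primal} is $\mathcal{L}(x,\lb) := f(x) - \ip{\lb, Au+Bv-c}$, so that $d(\lb)=\sup_x\{-\mathcal{L}(x,\lb)\}$.

\begin{assumption}\label{as:1}
The function $\mathcal{L}$ has a saddle point $(u^{\star},v^{\star},\lb^{\star})$.
\end{assumption}
We assume this throughout. It implies that $f^{\star}=-d^{\star}$ and that the solution set $\Lambda^{\star}$ of \eqref{eq:dual} is nonempty.
The next assumption is the one used in \cite{TC}.

\begin{assumption}\label{as:2}
The sets $\dom g$ and $\dom h$ are bounded.
\end{assumption}
Under Assumption~\ref{as:2}, the number
\begin{equation*}
M := \sup\big\{ \norm{Au+Bv-c} \mid (u,v)\in\dom f \big\}
\end{equation*}
is finite, and $d$ is $M$-Lipschitz. This number does not exceed the constant $D_f$ of \cite{TC}.
By the \emph{Slater condition} we mean that $Au+Bv=c$ has a solution in the relative interior of $\dom f$.

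\subsection{The scheme and its dual form}
Given penalties $\eta_k>0$, ADMM computes, for $k\geq1$,
\begin{equation}\label{eq:admm}
\left\{\begin{array}{ll}
u^k &\in \mathrm{arg}\min_u\big\{ g(u) - \ip{\lb^{k-1},Au} + \frac{\eta_k}{2}\norm{Au+Bv^{k-1}-c}^2\big\},\vspace{0.75ex}\\
v^k &\in \mathrm{arg}\min_v\big\{ h(v) - \ip{\lb^{k-1},Bv} + \frac{\eta_k}{2}\norm{Au^k+Bv-c}^2\big\},\vspace{0.75ex}\\
\lb^k &:= \lb^{k-1} - \eta_k(Au^k+Bv^k-c).
\end{array}\right.\tag{ADMM}
\end{equation}
The subproblems are solvable if Assumption~\ref{as:2} holds or if $A=B=\mathbb{I}$, which covers all cases below.
We require $B^{\top}\lb^0\in\partial h(v^0)$. One preliminary step from an arbitrary point ensures this.

We abbreviate
\begin{equation*}
a^k := Au^k,\quad b^k := Bv^k-c,\quad z^k := a^k+b^k,\quad \zt^k := a^k+b^{k-1},\quad \lt^k := \lb^{k-1}-\eta_k\zt^k.
\end{equation*}
The optimality conditions of the subproblems read $A^{\top}\lt^k\in\partial g(u^k)$ and $B^{\top}\lb^k\in\partial h(v^k)$. Hence
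\begin{equation}\label{eq:incl}
a^k\in\partial\varphi(\lt^k),\qquad b^k\in\partial\psi(\lb^k),\qquad \lt^k=\lb^k+\eta_k(b^k-b^{k-1}).
\end{equation}
This gives the Douglas--Rachford form
\begin{equation}\label{eq:DR}
\lt^k=\prox_{\eta_k\varphi}(\lb^{k-1}-\eta_kb^{k-1}),\qquad \lb^k=\prox_{\eta_k\psi}(\lt^k+\eta_kb^{k-1}).
\end{equation}
The \emph{KKT residual} of $(u^k,v^k,\lb^k)$ consists of $\norm{z^k}$ and $\dist(A^{\top}\lb^k,\partial g(u^k))$.
The second number is at most $\eta_k\norm{A}\norm{B(v^k-v^{k-1})}$.

We use two standard facts.
Monotonicity of $\partial\psi$ gives $\ip{b^k-b^{k-1},z^k}\leq0$, so
\begin{equation}\label{eq:split}
\norm{z^k}^2+\norm{b^k-b^{k-1}}^2\leq\norm{\zt^k}^2.
\end{equation}
Next, let $b^{\star}:=Bv^{\star}-c$ and $\lb^{\star}\in\Lambda^{\star}$.
Adding $\ip{a^k+b^{\star},\lt^k-\lb^{\star}}\geq0$ to $\ip{b^k-b^{\star},\lb^k-\lb^{\star}}\geq0$ and expanding gives, as in \cite[(17)]{LT},
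\begin{equation}\label{eq:fejer}
\norm{\lb^k-\lb^{\star}}^2+\eta_k^2\norm{b^k-b^{\star}}^2+\eta_k^2\norm{\zt^k}^2
\leq\norm{\lb^{k-1}-\lb^{\star}}^2+\eta_k^2\norm{b^{k-1}-b^{\star}}^2.
\end{equation}

\section{The effect of a change of penalty}\label{sec:action}
Our analysis follows two scalars:
\begin{equation}\label{eq:El}
E_k:=\eta_k\norm{\zt^k}^2,\qquad
\ell_k:=\varphi(\lt^k)+\ip{a^k,\lb^{k-1}-\lt^k}+\psi(\lb^{k-1}).
\end{equation}
The second equals $-\mathcal{L}((u^k,v^{k-1}),\lb^{k-1})$. By \eqref{eq:incl}, it defines an affine minorant of $d$:
\begin{equation}\label{eq:minorant}
d(\lb)\geq\ell_k+\ip{\zt^k,\lb-\lb^{k-1}}\qquad\text{for all }\lb\in\R^n.
\end{equation}
The following lemma is our main tool. It needs no boundedness, and it is proved in Appendix~\ref{ap:action}.

\begin{lemma}\label{le:action}
Let $\delta_k:=\eta_{k+1}/\eta_k-1$ and $\theta_k:=\delta_k^2/(4(1+\delta_k))$. For any positive penalties and any $k\geq1$,
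\begin{equation}\label{eq:action}
E_{k+1}\leq(1+\theta_k)E_k-\delta_k(\ell_{k+1}-\ell_k).
\end{equation}
\end{lemma}

The factor $1+\theta_k$ differs from one only at second order in $\delta_k$.
At first order, lowering the penalty increases $E_k$ only if $\ell_k$ rises, and raising the penalty increases $E_k$ only if $\ell_k$ falls.
The next lemma, proved in Appendix~\ref{ap:basic}, controls $\ell_k$ in terms of $E_k$.

\begin{lemma}\label{le:basic}
Let Assumption~\ref{as:2} hold, and set $\eps_k:=2M\eta_k\norm{\zt^k}=2M\sqrt{\eta_kE_k}$. Then
\begin{gather}
d(\lb^{k-1})-\eps_k\leq\ell_k\leq d(\lb^{k-1}),\qquad d(\lb^k)-\eps_k\leq-\mathcal{L}(x^k,\lb^k)\leq d(\lb^k),\label{eq:sandwich}\\
\norm{\lb^k-\lb}^2\leq\norm{\lb^{k-1}-\lb}^2+2\eta_k\big(d(\lb)-d(\lb^k)+\eps_k\big)\quad\text{for all }\lb,\label{eq:step}
\end{gather}
where $x^k:=(u^k,v^k)$. Moreover, for $1\leq j\leq m$,
\begin{align}
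\ell_m-\ell_j&\leq\eps_j+\norm{\zt^m}\Big(2\sum_{i=j}^{m-1}\eta_i\eps_i\Big)^{1/2},\label{eq:rise}\\
|\ell_m-\ell_j|&\leq3M^2\sum_{i=j}^m\eta_i.\label{eq:crude}
\end{align}
\end{lemma}

\section{ADMM with a cyclic penalty}\label{sec:alg}

\subsection{Updating the parameter}
Fix any $\eb>0$ and set $\eta_1:=\eb$.
Each $k\geq2$ lies in exactly one \emph{cycle} $2T\leq k<4T$ with $T\in\{1,2,4,\dots\}$. We set
\begin{equation}\label{eq:rule}
\eta_k:=\left\{\begin{array}{ll}
\eb\,\Big(\dfrac{3T-k}{T}\Big)^{4} &\text{if }2T\leq k<3T\quad\text{(descent)},\vspace{1.5ex}\\
\eb\,\Big(\dfrac{k-3T+1}{T}\Big)^{10}~ &\text{if }3T\leq k<4T\quad\text{(ascent)}.
\end{array}\right.
\end{equation}
Each cycle starts and ends at the value $\eb$.
The exponents were chosen to keep the arithmetic simple.
The proof exploits that the first exceeds $2$ and that the second exceeds the first.

\begin{algorithm}[ht!]\caption{(\textit{ADMM with a cyclic penalty})}\label{alg:main}
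\begin{algorithmic}[1]
\State Choose $\eb>0$ and $(v^0,\lb^0)$ with $B^{\top}\lb^0\in\partial h(v^0)$.
\For{$k=1,2,\dots$}
\State Compute $\eta_k$ by \eqref{eq:rule}, with $\eta_1:=\eb$.
\State Compute $(u^k,v^k,\lb^k)$ by \eqref{eq:admm}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The analysis of one cycle}
We measure the residuals in the two halves of a cycle by
\begin{equation*}
X_T:=\max\Big\{1,~T^2\max_{2T\leq k<3T}E_k\Big\},\qquad Y_T:=\max\Big\{1,~T^2\max_{3T\leq k<4T}E_k\Big\}.
\end{equation*}
The next two lemmas are stated for normalized problems. Their proofs are in Appendices~\ref{ap:descent} and \ref{ap:ascent}.
The first says that the descent loses at most a constant factor.

\begin{lemma}\label{le:descent}
Let $\eb=1$ and $M\leq1$. Then $X_T\lesssim1+T^2E_{2T}$. In addition,
\begin{equation}\label{eq:descent_rise}
\ell_m-\ell_j\lesssim\frac{X_T^{3/4}}{T}\Big(\frac{3T-j}{T}\Big)^{3/2}\qquad\text{for }2T\leq j<3T\text{ and }j\leq m\leq3T.
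\end{equation}
\end{lemma}

The second says that the residuals in the ascent depend \emph{sublinearly} on those in the descent.
This is why the constant factors do not accumulate over the cycles.

\begin{lemma}\label{le:ascent}
Let $\eb=1$, $M\leq1$ and $\dist(\lb^{2T-1},\Lambda^{\star})\leq1$. Then
\begin{equation*}
Y_T\lesssim X_T^{15/16},\qquad\text{and}\qquad d(\lb^{k-1})-d^{\star}\lesssim X_T^{3/4}/T\quad\text{for }2T\leq k<4T.
\end{equation*}
\end{lemma}

\subsection{Convergence analysis}
Let us define
\begin{equation*}
R_k:=\max_{0\leq j\leq k}\dist(\lb^j,\Lambda^{\star}),\qquad
D:=\sup\big\{\dist(\lb,\Lambda^{\star})\mid d(\lb)\leq d^{\star}+2\eb M^2\big\}.
\end{equation*}
Appendix~\ref{ap:radius} establishes the following a priori bounds.

\begin{lemma}\label{le:radius}
Under Assumption~\ref{as:2}, Algorithm~\ref{alg:main} satisfies, for all $k\geq1$,
\begin{equation*}
R_k\leq\max\{R_0,D\}\qquad\text{and}\qquad R_k^2\leq R_0^2+\eb^2M^2(1+\log_2k).
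\end{equation*}
If the Slater condition holds, then $D<\infty$ and $\{\lb^k\}$ is bounded.
\end{lemma}

We can now state the main result, which is proved in Appendix~\ref{ap:main}.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property.
Let Assumptions~\ref{as:1} and \ref{as:2} hold, let $\{(u^k,v^k,\lb^k)\}$ be generated by Algorithm~\ref{alg:main}, and set $Q_k:=M+R_k/\eb$.
Then
\begin{equation}\label{eq:main_dual}
d(\lb^k)-d^{\star}\leq\frac{C\eb Q_k^2}{k}\qquad\text{for every }k\geq1.
\end{equation}
If $k$ is a power of two, then also
\begin{equation}\label{eq:main_primal}
\left\{\begin{array}{ll}
\norm{Au^k+Bv^k-c}+\norm{B(v^k-v^{k-1})}&\leq CQ_k/k,\vspace{1ex}\\
|f(x^k)-f^{\star}|&\leq C\big(\eb Q_k+\norm{\lb^k}\big)Q_k/k.
\end{array}\right.
\end{equation}
Under the Slater condition, $Q_k\leq M+\max\{R_0,D\}/\eb<\infty$, and all these bounds are $\mathcal{O}(1/k)$.
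\end{theorem}

The method may thus be interrupted at any time.
The current multiplier is $\mathcal{O}(1/k)$-optimal, and so is the primal iterate stored at the most recent power of two.
That primal iterate is an output of the subproblems, so it keeps any sparsity or low rank that they produce.

Taking $A=B=\mathbb{I}$, $c=0$, $g=\varphi^{*}$ and $h=\psi^{*}$ shows that \eqref{eq:main_dual} also applies to the Douglas--Rachford scheme \eqref{eq:DR}, for any two Lipschitz convex functions whose sum has a minimizer.

\section{Lower bounds for penalty updates}\label{sec:lower}
Let $\mathcal{P}$ be the class of problems and admissible starting points, in all dimensions, such that for some $\lb^{\star}\in\Lambda^{\star}$,
\begin{equation*}
M\leq3,\qquad\norm{\lb^0-\lb^{\star}}\leq1,\qquad d(\lb)-d^{\star}\geq\norm{\lb-\lb^{\star}}-2\quad\text{for all }\lb.
\end{equation*}
For a prescribed sequence $\{\eta_k\}$, let $W_k$ be the supremum of $d(\lb^k)-d^{\star}$ over $\mathcal{P}$.
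On this class $D\leq2+18\eb$, so the rule \eqref{eq:rule} has $W_k=\mathcal{O}(1/k)$.
The next theorem, proved in Appendix~\ref{ap:lower}, shows which features of Theorem~\ref{th:main} are unavoidable.

\begin{theorem}\label{th:lower}
Let $\{\eta_k\}$ be any prescribed sequence of positive penalties.
\begin{itemize}
\item[$\mathrm{(a)}$] For every $k\geq1$, we have $W_k\geq1/(\sqrt2(2k+1))$.
\item[$\mathrm{(b)}$] If $\{\eta_k\}$ is monotone, then $\limsup_{k\to\infty}k^{3/4}W_k>0$.
If it is nondecreasing, in particular if it is constant, then $W_k\geq\min\{1,\eta_1\}/(2\sqrt{k+1})$.
\item[$\mathrm{(c)}$] For every $k\geq1$, there is a problem with $A=B=\mathbb{I}$ and unbounded domains, and a starting point with $\norm{v^0-v^{\star}}^2+\norm{\lb^0-\lb^{\star}}^2=1$, such that
\begin{equation*}
\norm{z^k}^2+\dist\big(A^{\top}\lb^k,\partial g(u^k)\big)^2\geq\frac{1}{e(k+1)}.
\end{equation*}
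\end{itemize}
\end{theorem}

By (b), a decreasing penalty like that of SADMM cannot give the optimal rate without further ingredients.
By (c), Assumption~\ref{as:2} cannot simply be dropped from the bound on the KKT residual.

\section{Special case: convex feasibility}\label{sec:feas}
Let $\mathcal{C}_1,\mathcal{C}_2\subseteq\R^n$ be closed convex sets with a common point.
Let $g$ and $h$ be their support functions, with $A=B=\mathbb{I}$ and $c=0$.
This is the test problem of \cite[Section 6]{TC} with its ball constraints inactive.

It is observed there that a constant penalty cancels from ADMM.
With a variable penalty, the ratios $q_k:=\eta_k/\eta_{k-1}$ remain.
Indeed, in terms of $w^k:=\eta_kv^k$, the scheme becomes
\begin{equation}\label{eq:feas}
\left\{\begin{array}{ll}
\lt^k&:=\pi_{\mathcal{C}_1}(\lb^{k-1}-q_kw^{k-1}),\vspace{0.5ex}\\
\lb^k&:=\pi_{\mathcal{C}_2}(\lt^k+q_kw^{k-1}),\vspace{0.5ex}\\
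w^k&:=\lt^k+q_kw^{k-1}-\lb^k.
\end{array}\right.
\end{equation}
The size of the penalty plays no role here, so there is no need to raise it.
Appendix~\ref{ap:feas} derives the following bound from Lemma~\ref{le:action}.

\begin{theorem}\label{th:feas}
Let $\lb^0\in\mathcal{C}_2$, $v^0=0$ and $\eta_k:=\frac{1}{k(k+1)}$, that is, $w^0=0$ and $q_k=\frac{k-1}{k+1}$ in \eqref{eq:feas}.
Then, for all $k\geq1$,
\begin{equation*}
d_{\mathcal{C}_1}(\lb^k)+d_{\mathcal{C}_2}(\lb^k)\leq\frac{3\,d_{\mathcal{C}_1\cap\mathcal{C}_2}(\lb^0)}{k+1}.
\end{equation*}
\end{theorem}

Thus a decreasing penalty is enough to obtain a rate that is independent of the angle between the sets, as reported for SADMM in \cite{TC}.

\section{Discussion}\label{sec:discussion}
We have shown that a prescribed, horizon-free penalty sequence gives the unmodified ADMM the same order of convergence as SADMM.
To our knowledge, this is the first such guarantee at every iterate for fully nonsmooth problems.
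We now describe the closest work and the ideas that we have borrowed.

\vspace{1ex}
\noindent\textbf{(a)~Constant penalties:}
He and Yuan proved an ergodic $\mathcal{O}(1/k)$ rate \cite{HY12} and the monotonicity of the residual \cite{HY15}.
The latter is the case $\delta_k=0$ of Lemma~\ref{le:action}.
Davis and Yin \cite{DavisYin} showed that the exponent $1/2$ is sharp for the last iterate, using pairs of lines at small angles. We use the same geometry in Theorem~\ref{th:lower}(b) and (c).
Chen et al.\ \cite{Chen} recently showed that the KKT residual can be of order $k^{-1/2}$ even for the equal-weight average.
Last-iterate objective bounds of order $1/k$ are known when one function is smooth; see \cite{LiuHu} for sharp ones.

\vspace{1ex}
\noindent\textbf{(b)~Modified iterations:}
Besides \cite{TC}, the nonergodic rate $\mathcal{O}(1/k)$ has been obtained by adding momentum \cite{LiLin}.
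Residuals of order $1/k$ have been obtained by Halpern-type acceleration \cite{Kim,Sun}.
These three methods need no bounded domains and have small constants, but they change the iteration.
The instance in Theorem~\ref{th:lower}(a) adapts the chain construction of Woodworth and Srebro \cite{WS}.

For feasibility, the order $1/k$ is also attained by applying FISTA \cite{BT} to $\frac12d_{\mathcal{C}_1}^2$ over $\mathcal{C}_2$.
With a constant ratio $q_k\in(0,1)$, the scheme \eqref{eq:feas} is Thao's relaxation of Douglas--Rachford splitting \cite{Thao}.

\vspace{1ex}
\noindent\textbf{(c)~Variable parameters:}
Convergence of ADMM and of Douglas--Rachford splitting with variable penalties is proved in \cite{HYW,LT,Atenas} under summability conditions on the changes.
The rule \eqref{eq:rule} has infinite total variation and is not bounded away from zero.
Schedules for the relaxation parameter are studied in \cite{AZ}.

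For the subgradient method, stepsizes that depend on the horizon make the final iterate optimal \cite{JNN,ZG}, and no single sequence attains the exact optimal bound at all horizons \cite{ZG}.
The comparison with an earlier iterate in \eqref{eq:rise} comes from that literature \cite{SZ}.
Cycles of doubling length are a familiar heuristic for learning rates \cite{LH}.
Finally, $E_k$ was suggested by the adiabatic invariant of a slowly modulated oscillator \cite{Arnold}.

\vspace{1ex}
Two questions remain open.
We do not know whether a horizon-free rule can achieve \eqref{eq:main_dual} with $R_0$ in place of $R_k$.
We also do not know whether some monotone rule attains the exponent $3/4$.

\section{Appendix: Proofs of the results}

\subsection{The proof of Lemma~\ref{le:action}: A change of penalty}\label{ap:action}
Write $\eta:=\eta_k$, $q:=1+\delta_k$, $z:=z^k$, $\Delta a:=a^{k+1}-a^k$ and $\Delta b:=b^k-b^{k-1}$.
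Then $\zt^k=z-\Delta b$ and $\zt^{k+1}=z+\Delta a$. Using \eqref{eq:incl}, define
\begin{align*}
\alpha&:=\ip{\Delta a,\lt^{k+1}-\lt^k}=-\eta\ip{\Delta a,~qz+q\Delta a+\Delta b},\\
\beta&:=\ip{\Delta b,\lb^k-\lb^{k-1}}=-\eta\ip{\Delta b,z},\\
\alpha'&:=\varphi(\lt^k)-\varphi(\lt^{k+1})+\ip{a^{k+1},\lt^{k+1}-\lt^k},\\
\beta'&:=\psi(\lb^{k-1})-\psi(\lb^k)+\ip{b^k,\lb^k-\lb^{k-1}}.
\end{align*}
The subgradient inequalities give $0\leq\alpha'\leq\alpha$ and $0\leq\beta'\leq\beta$.
From \eqref{eq:El},
\begin{align*}
\ell_{k+1}-\ell_k&=\ip{\Delta a,\lb^k-\lt^k}+\ip{z,\lb^k-\lb^{k-1}}-\alpha'-\beta'\\
&=-\eta\ip{\Delta a,\Delta b}-\eta\norm{z}^2-\alpha'-\beta'.
\end{align*}
Expanding the squares and using the formulas for $\alpha$ and $\beta$, we also have
\begin{align*}
E_{k+1}&=\eta\big(q\norm{z}^2-q\norm{\Delta a}^2-2\ip{\Delta a,\Delta b}\big)-2\alpha,\\
E_k&=\eta\big(\norm{z}^2+\norm{\Delta b}^2\big)+2\beta.
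\end{align*}
The terms in $\norm{z}^2$ cancel in the following combination:
\begin{align*}
E_{k+1}-E_k+\delta_k(\ell_{k+1}-\ell_k)={}&-\eta\big(q\norm{\Delta a}^2+(1+q)\ip{\Delta a,\Delta b}+\norm{\Delta b}^2\big)\\
&-2(\alpha+\beta)-\delta_k(\alpha'+\beta').
\end{align*}
The second line is nonpositive because $\delta_k>-1$.
The maximum of the first line over $\Delta a$ is $\eta\big(\frac{(1+q)^2}{4q}-1\big)\norm{\Delta b}^2=\theta_k\eta\norm{\Delta b}^2\leq\theta_kE_k$.
\Eproof

\subsection{The proof of Lemma~\ref{le:basic}: Estimates on the Lagrangian values}\label{ap:basic}
Any two points of $A(\dom g)$ are at distance at most $2M$.
The definition of $\varphi$ gives $\varphi(\lb)\leq\varphi(\lt^k)+\sup_{u\in\dom g}\ip{Au,\lb-\lt^k}$. Hence
\begin{equation*}
0\leq\varphi(\lb)-\varphi(\lt^k)-\ip{a^k,\lb-\lt^k}\leq2M\norm{\lb-\lt^k}.
\end{equation*}
The right-hand side equals $\eps_k$ at $\lb=\lb^{k-1}$. By \eqref{eq:incl} and \eqref{eq:split}, it is at most $\eps_k$ at $\lb=\lb^k$.
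The Fenchel--Young equality gives $-\mathcal{L}(x^k,\lb^k)=\varphi(\lt^k)+\ip{a^k,\lb^k-\lt^k}+\psi(\lb^k)$, and \eqref{eq:sandwich} follows.

Next, $d(\lb)\geq-\mathcal{L}(x^k,\lb)\geq d(\lb^k)-\eps_k+\ip{z^k,\lb-\lb^k}$.
Combining this with $\norm{\lb^k-\lb}^2\leq\norm{\lb^{k-1}-\lb}^2+2\eta_k\ip{z^k,\lb-\lb^k}$ proves \eqref{eq:step}.

To prove \eqref{eq:rise}, let $i_0$ minimize $d(\lb^i)$ over $j-1\leq i\leq m-1$.
Summing \eqref{eq:step} with $\lb=\lb^{i_0}$ over $i_0<k\leq m-1$ gives $\norm{\lb^{m-1}-\lb^{i_0}}^2\leq2\sum_{i=j}^{m-1}\eta_i\eps_i$.
By \eqref{eq:minorant}, we have $\ell_m\leq d(\lb^{i_0})+\norm{\zt^m}\norm{\lb^{m-1}-\lb^{i_0}}$.
It remains to note that $d(\lb^{i_0})\leq d(\lb^{j-1})\leq\ell_j+\eps_j$.

Finally, $d$ is $M$-Lipschitz, $\norm{\lb^i-\lb^{i-1}}\leq\eta_iM$, and $\eps_i\leq2\eta_iM^2$.
Together with \eqref{eq:sandwich}, these facts give \eqref{eq:crude}.
\Eproof

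\subsection{Convergence analysis of Algorithm~\ref{alg:main}}
Summing \eqref{eq:action} and applying the discrete Gronwall inequality gives the following statement.
If $S\geq0$ and $-\sum_{k=j}^{m-1}\delta_k(\ell_{k+1}-\ell_k)\leq S$ for all $m$ with $j<m\leq J$, then
\begin{equation}\label{eq:gronwall}
\max_{j\leq m\leq J}E_m\leq(E_j+S)\exp\Big(\sum_{k=j}^{J-1}\theta_k\Big).
\end{equation}
In the next two proofs, we write $X:=X_T$ and $Y:=Y_T$.

\subsubsection{The proof of Lemma~\ref{le:descent}: The descent}\label{ap:descent}
For $2T\leq k<3T$, put $\tau_k:=3T-k$ and $\sigma_k:=\tau_k/T$. Then
\begin{equation}\label{eq:descent_size}
\eta_k=\sigma_k^4,\qquad\norm{\zt^k}\leq\frac{\sqrt X}{T\sigma_k^2},\qquad\eps_k\leq\frac{2\sigma_k^2\sqrt X}{T}.
\end{equation}
Suppose first that $2T\leq j\leq m<3T$ and $\tau_m\geq\tau_j/2$.
The sum in \eqref{eq:rise} has at most $T\sigma_j$ terms, each at most $2\sigma_j^6\sqrt X/T$. Therefore
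\begin{equation*}
\ell_m-\ell_j\leq\frac{2\sigma_j^2\sqrt X}{T}+\frac{4\sqrt X}{T\sigma_j^2}\big(4\sigma_j^7\sqrt X\big)^{1/2}\leq\frac{10X^{3/4}\sigma_j^{3/2}}{T}.
\end{equation*}
For a general $m<3T$, pass from $\tau_j$ to $\tau_m$ by repeating $\tau\mapsto\max\{\tau_m,\lceil\tau/2\rceil\}$.
Since $\lceil\tau/2\rceil\leq2\tau/3$ for $\tau\geq2$, the bounds for the successive links are dominated by a geometric series.
This proves \eqref{eq:descent_rise} for $m<3T$.
The case $m=3T$ follows because \eqref{eq:crude} gives $\ell_{3T}-\ell_{3T-1}\leq6T^{-4}$, while $\sigma_j\geq1/T$.

For $2T\leq k\leq3T-2$, put $\kappa_k:=-\delta_k=1-(1-1/\tau_k)^4$.
We have $0<\kappa_k\leq4/\tau_k$ and $\theta_k\leq64/\tau_k^2$.
If $k>2T$, then also $0\leq\kappa_k-\kappa_{k-1}\leq4/\tau_k^2$.
For $2T<m<3T$, summation by parts and \eqref{eq:descent_rise} yield
\begin{align*}
\sum_{k=2T}^{m-1}\kappa_k(\ell_{k+1}-\ell_k)
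&=\kappa_{2T}(\ell_m-\ell_{2T})+\sum_{k=2T+1}^{m-1}(\kappa_k-\kappa_{k-1})(\ell_m-\ell_k)\\
&\lesssim\frac{X^{3/4}}{T}\Big(\frac1T+\sum_{\tau=1}^T\frac{1}{\tau^2}\Big(\frac{\tau}{T}\Big)^{3/2}\Big)\lesssim\frac{X^{3/4}}{T^2}.
\end{align*}
Since $\sum_k\theta_k\lesssim1$ on this range, \eqref{eq:gronwall} gives $X\lesssim T^2E_{2T}+X^{3/4}$.
The number $X$ is finite, so Young's inequality gives $X\lesssim1+T^2E_{2T}$.
\Eproof

\subsubsection{The proof of Lemma~\ref{le:ascent}: The ascent}\label{ap:ascent}
Let $Z:=\max\{X,Y\}$. For $3T\leq k<4T$, put $s_k:=k-3T+1$ and $\omega_k:=s_k/T$.
Then $\eta_k=\omega_k^{10}$ and $\eps_k\leq2\omega_k^5\sqrt Z/T$.
We bound the fall $\ell_{3T}-\ell_k$ in two ways.

\vspace{1ex}
\noindent\textit{Step 1: A bound from the optimal value.}
By \eqref{eq:minorant}, \eqref{eq:descent_size} and the assumption on $\lb^{2T-1}$, we have $\ell_{2T}-d^{\star}\leq\norm{\zt^{2T}}\leq\sqrt X/T$.
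With \eqref{eq:descent_rise}, this gives
\begin{equation}\label{eq:gap_descent}
\ell_m-d^{\star}\lesssim X^{3/4}/T\qquad\text{for }2T\leq m\leq3T.
\end{equation}
Since $\ell_k\geq d^{\star}-\eps_k$, we obtain
\begin{equation}\label{eq:fall1}
\ell_{3T}-\ell_k\lesssim Z^{3/4}/T\qquad\text{for }3T\leq k<4T.
\end{equation}

\noindent\textit{Step 2: A bound from a minorant found during the descent.}
We claim that
\begin{equation}\label{eq:fall2}
\ell_{3T}-\ell_k\lesssim Z\omega_k^2/T\qquad\text{for }3T\leq k<4T.
\end{equation}
Write $s:=s_k$ and $\omega:=\omega_k$.
If $s\leq\sqrt T$, then $\omega\leq T^{-1/2}$, and \eqref{eq:crude} gives $\ell_{3T}-\ell_k\leq3T\omega^{11}\leq3\omega^2/T$.

If $s>\sqrt T$, let $j$ be the index of the descent with $\tau_j=\lceil s^2/T\rceil\leq T$.
Then $\omega^2\leq\sigma_j\leq2\omega^2$.
By \eqref{eq:split}, each step satisfies $\norm{\lb^i-\lb^{i-1}}\leq\sqrt{\eta_iE_i}$. Hence
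\begin{equation*}
\norm{\lb^{k-1}-\lb^{j-1}}\leq\frac{\sqrt Z}{T}\big(\tau_j\sigma_j^2+s\omega^5\big)=\sqrt Z\big(\sigma_j^3+\omega^6\big)\leq9\sqrt Z\omega^6.
\end{equation*}
Also $\norm{\zt^j}\leq\sqrt Z/(T\omega^4)$, so \eqref{eq:minorant} gives $\ell_j-d(\lb^{k-1})\leq9Z\omega^2/T$.
In addition, $\ell_{3T}-\ell_j\lesssim X^{3/4}\omega^3/T$ by \eqref{eq:descent_rise}, and $d(\lb^{k-1})-\ell_k\leq2\omega^5\sqrt Z/T$ by \eqref{eq:sandwich}.
Adding these three inequalities proves \eqref{eq:fall2}.

\vspace{1ex}
\noindent\textit{Step 3: The residuals.}
The geometric mean of the bounds \eqref{eq:fall1} and \eqref{eq:fall2}, with weights $1/4$ and $3/4$, gives
\begin{equation*}
\ell_{3T}-\ell_k\lesssim Z^{15/16}\omega_k^{3/2}/T.
\end{equation*}
For $3T\leq k\leq4T-2$, we have $\delta_k=(1+1/s_k)^{10}-1$.
Thus $0<\delta_k\lesssim1/s_k$ and $\theta_k\lesssim1/s_k^2$.
If $k>3T$, then also $0\leq\delta_{k-1}-\delta_k\lesssim1/s_k^2$.
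For $3T<m<4T$, summation by parts yields
\begin{align*}
-\sum_{k=3T}^{m-1}\delta_k(\ell_{k+1}-\ell_k)
&=\delta_{m-1}(\ell_{3T}-\ell_m)+\sum_{k=3T+1}^{m-1}(\delta_{k-1}-\delta_k)(\ell_{3T}-\ell_k)\\
&\lesssim\frac{Z^{15/16}}{T^{5/2}}\Big(s_m^{1/2}+\sum_{s=1}^Ts^{-1/2}\Big)\lesssim\frac{Z^{15/16}}{T^2}.
\end{align*}
The ascent starts from $E_{3T}\leq\eta_{3T}M^2\leq T^{-10}$, regardless of the earlier residuals.
Hence \eqref{eq:gronwall} gives $Y\lesssim\max\{X,Y\}^{15/16}$.
If $Y>X$, this forces $Y\lesssim1$. In both cases, $Y\lesssim X^{15/16}$, and so $Z\lesssim X$.

\vspace{1ex}
\noindent\textit{Step 4: The dual objective.}
For $3T\leq k<4T$, the penalties increase with $k$, so \eqref{eq:rise} gives
\begin{equation*}
\ell_k-\ell_{3T}\leq\frac{2\sqrt Z}{T}+\frac{\sqrt Z}{T\sqrt{\eta_k}}\big(4\eta_k\sqrt Z\big)^{1/2}\lesssim\frac{X^{3/4}}{T}.
\end{equation*}
Thus \eqref{eq:gap_descent} extends to the whole cycle.
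Finally, $d(\lb^{k-1})\leq\ell_k+\eps_k$, and $\eps_k\leq2\sqrt Z/T$ throughout the cycle.
\Eproof

\subsubsection{The proof of Lemma~\ref{le:radius}: The distance to the dual solutions}\label{ap:radius}
We have $\eps_k\leq2\eb M^2$.
If $d(\lb^k)>d^{\star}+2\eb M^2$, then \eqref{eq:step} gives $\dist(\lb^k,\Lambda^{\star})\leq\dist(\lb^{k-1},\Lambda^{\star})$.
Otherwise $\dist(\lb^k,\Lambda^{\star})\leq D$.
This proves the first bound.

Next, $\norm{b^j-b^{\star}}=\norm{Au^{\star}+Bv^j-c}\leq M$. Summing \eqref{eq:fejer} therefore gives
\begin{equation*}
\norm{\lb^k-\lb^{\star}}^2\leq\norm{\lb^0-\lb^{\star}}^2+M^2\Big(\eta_1^2+\sum_{j=1}^{k-1}(\eta_{j+1}^2-\eta_j^2)_+\Big).
\end{equation*}
Each cycle contributes at most $\eb^2$ to the sum, and at most $\log_2k$ cycles have begun.
This proves the second bound.

Finally, let $p(z):=\inf\{f(x)\mid Au+Bv-c=z\}$, so that $d=p^{*}$.
This function is convex, and it is proper because $f$ is bounded below on its bounded domain.
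Let $\mathcal{V}$ be the linear span of $\dom p$.
The Slater condition places $0$ in the relative interior of $\dom p$.
Hence $p\leq\gamma$ on a ball of $\mathcal{V}$ of radius $\rho>0$ about $0$, for some $\gamma<\infty$.
It follows that $d(\lb)=d(\pi_{\mathcal{V}}\lb)\geq\rho\norm{\pi_{\mathcal{V}}\lb}-\gamma$.
Every nonempty sublevel set of $d$, including $\Lambda^{\star}$, is thus the sum of a compact set and $\mathcal{V}^{\perp}$.
This gives $D<\infty$, and so $\{\pi_{\mathcal{V}}\lb^k\}$ is bounded.
Since $\lb^k-\lb^0\in\mathcal{V}$, the sequence $\{\lb^k\}$ is bounded as well.
\Eproof

\subsubsection{The proof of Theorem~\ref{th:main}: Convergence of Algorithm~\ref{alg:main}}\label{ap:main}
Fix $k$ and write $Q:=Q_k$. If $M=0$, the claims follow from \eqref{eq:sandwich}, so assume $Q>0$.
Divide $(A,B,c)$ by $Q$, the functions $(g,h)$ by $\eb Q^2$, the multipliers by $\eb Q$, and the penalties by $\eb$.
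This divides the objective of each subproblem by $\eb Q^2$ and leaves the primal iterates unchanged.
We may therefore assume that $\eb=Q=1$, so that $M\leq1$ and $R_k\leq1$.

Lemmas~\ref{le:descent} and \ref{le:ascent} now apply to every cycle with $2T-1\leq k$.
Since $\eta_{4T}=\eta_{4T-1}$, Lemma~\ref{le:action} gives $E_{4T}\leq E_{4T-1}\leq Y_T/T^2$. Hence
\begin{equation*}
X_{2T}\lesssim1+4T^2E_{4T}\lesssim Y_T\lesssim X_T^{15/16}.
\end{equation*}
In other words, $X_{2T}\leq C_0X_T^{15/16}$ for an absolute constant $C_0\geq1$.
As $X_1=1$, induction gives $X_T\leq C_0^{16}$ for all these cycles.
Applying Lemma~\ref{le:ascent} to the cycle that contains $k+1$ yields $d(\lb^k)-d^{\star}\lesssim1/k$, which is \eqref{eq:main_dual}.

If $k=2T$, then $\eta_k=1$ and $\norm{\zt^k}\leq\sqrt{X_T}/T\lesssim1/k$. For $k=1$, we have $\norm{\zt^1}\leq1$.
The first line of \eqref{eq:main_primal} now follows from \eqref{eq:split}.
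Moreover, $f(x^k)-f^{\star}=\ip{\lb^k,z^k}+\mathcal{L}(x^k,\lb^k)+d^{\star}$, so \eqref{eq:sandwich} gives
\begin{equation*}
|f(x^k)-f^{\star}|\leq\norm{\lb^k}\norm{z^k}+\eps_k+d(\lb^k)-d^{\star}\lesssim(1+\norm{\lb^k})/k.
\end{equation*}
Undoing the scaling gives the stated bounds. The last assertion follows from Lemma~\ref{le:radius}.
\Eproof

\subsection{The proof of Theorem~\ref{th:lower}: Lower bounds}\label{ap:lower}
Each instance is specified by $\varphi$ and $\psi$, with $A=B=\mathbb{I}$, $c=0$, $g=\varphi^{*}$ and $h=\psi^{*}$.
Then $b^k=v^k$, and $M$ is at most the sum of the Lipschitz constants of $\varphi$ and $\psi$.

\vspace{1ex}
\noindent(a) Let $n:=2k+1$, $\lb^0=b^0=0$, and
\begin{align*}
\varphi(\lb)&:=\tfrac{1}{\sqrt2}\norm{(\lb_1-n^{-1/2},~\lb_3-\lb_2,~\dots,~\lb_n-\lb_{n-1})}+(\norm{\lb}-1)_+,\\
\psi(\lb)&:=\tfrac{1}{\sqrt2}\norm{(\lb_2-\lb_1,~\lb_4-\lb_3,~\dots,~\lb_{n-1}-\lb_{n-2})}.
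\end{align*}
This instance is in $\mathcal{P}$, with $\lb^{\star}=n^{-1/2}(1,\dots,1)$ and $d^{\star}=0$.
The function $\varphi$ is invariant under changing the sign of all coordinates after an odd index, and $\psi$ has the same property for an even index.
Proximal points are unique, so \eqref{eq:DR} and induction show that $\lb^j$ and $b^j$ vanish beyond coordinate $2j$.
In particular, $\lb^k_n=0$.
At $\lb^k$, the $n$ differences appearing in $\varphi$ and $\psi$ therefore sum to $-n^{-1/2}$.
The Cauchy--Schwarz inequality gives $d(\lb^k)\geq1/(\sqrt2n)$.

\vspace{1ex}
\noindent(c) Choose $\vartheta\in(0,\pi/2)$ with $\sin^2\vartheta=1/(k+1)$, so that $\cos^{2k}\vartheta\geq1/e$.
Let $\nu:=(\sin\vartheta,\cos\vartheta)$, and let $\varphi$ and $\psi$ be the indicators of the lines $\nu^{\perp}$ and $\R\times\{0\}$.
The only saddle point is the origin.
Write $\lb^j=(\xi_j,0)$ and $b^j=(0,\zeta_j)$.
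A direct computation from \eqref{eq:DR} gives $a^j=-(\zeta_j/\cos\vartheta)\nu$ and
\begin{equation}\label{eq:rotation}
\begin{pmatrix}\xi_j/\eta_j\\ \zeta_j\end{pmatrix}
=\cos\vartheta\begin{pmatrix}\cos\vartheta&~\sin\vartheta\\-\sin\vartheta&~\cos\vartheta\end{pmatrix}
\begin{pmatrix}\xi_{j-1}/\eta_j\\ \zeta_{j-1}\end{pmatrix}.
\end{equation}
Whatever the penalties, the linear map $(\xi_0,\zeta_0)\mapsto(\xi_k,\zeta_k)$ has determinant $\cos^{2k}\vartheta$.
Hence some unit vector is mapped to a point with $\xi_k^2+\zeta_k^2\geq1/e$.
The claim follows from $\norm{z^k}=|\zeta_k|\tan\vartheta$ and $\dist(\lb^k,\partial g(u^k))=\dist(\lb^k,\nu^{\perp})=|\xi_k|\sin\vartheta$.

\vspace{1ex}
\noindent(b) With the same $\nu$, take $\varphi(\lb):=|\ip{\nu,\lb}|+(\norm{\lb}-1)_+$ and $\psi(\lb):=|\lb_2|$.
Put $N_j:=\norm{(\xi_{j-1}/\eta_j,\zeta_{j-1})}$.
If $N_j\leq1$ and $\eta_jN_j\leq1$, then the step computed in (c) has $\norm{a^j}\leq1$, $|\zeta_j|\leq1$ and $\norm{\lt^j}\leq1$.
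In that case it satisfies \eqref{eq:incl} for the present functions too, so \eqref{eq:rotation} remains valid.

Prescribe the final state
\begin{equation*}
\xi_k:=\tfrac12\min\{1,\eta_1\}\min\{1,\eta_k/\eta_1\},\qquad\zeta_k:=0,
\end{equation*}
and define the earlier states by inverting \eqref{eq:rotation}. Note that $\cos^{-k}\vartheta\leq2$.
If the penalties are nonincreasing, then $N_j\cos\vartheta\leq N_{j+1}$, so $N_j\leq2\xi_k/\eta_k$.
If they are nondecreasing, then $\eta_jN_j\cos\vartheta\leq\eta_{j+1}N_{j+1}$, so $\eta_jN_j\leq2\xi_k$.
In both cases, $N_j\leq1$ and $\eta_jN_j\leq1$ for all $j\leq k$.
We have thus obtained a run of ADMM on an instance in $\mathcal{P}$, and
\begin{equation}\label{eq:osc}
W_k\geq\xi_k\sin\vartheta=\frac{\min\{1,\eta_1\}\min\{1,\eta_k/\eta_1\}}{2\sqrt{k+1}}.
\end{equation}
This proves the claim for nondecreasing penalties.

Now let $S_k:=\sum_{j=1}^k\eta_j$ and $\mu:=\min\{1,1/(2S_k)\}$.
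On $\R$, take $\varphi(\lb):=\mu|\lb|+(|\lb|-1)_+$, $\psi:=0$ and $\lb^0:=1$.
Then $\lb^k=1-\mu S_k\geq1/2$, so $W_k\geq\mu/2$.
If $W_k=o(k^{-3/4})$, then \eqref{eq:osc} forces $\eta_k=o(k^{-1/4})$, and hence $S_k=o(k^{3/4})$.
But then $W_k\geq\mu/2$ implies $k^{3/4}W_k\to\infty$, a contradiction.
\Eproof

\subsection{The proof of Theorem~\ref{th:feas}: Convex feasibility}\label{ap:feas}
Here $\varphi$ and $\psi$ are the indicators of $\mathcal{C}_1$ and $\mathcal{C}_2$.
Let $\lb^{\star}$ be the projection of $\lb^0$ onto $\mathcal{C}_1\cap\mathcal{C}_2$, and take $b^{\star}=0$.
Put
\begin{equation*}
\rho_k:=\norm{\lb^k-\lb^{\star}},\qquad R:=\rho_0,\qquad r_k:=\eta_k\norm{\zt^k}=\norm{\lb^{k-1}-\lt^k}.
\end{equation*}
Then $E_k=k(k+1)r_k^2$.
Since the penalties decrease and $b^0=0$, \eqref{eq:fejer} gives $\rho_k\leq R$ and $\sum_kr_k^2\leq R^2$.

We have $\ell_k=\eta_k\ip{a^k,\zt^k}$. Substituting $a^k=\zt^k-b^{k-1}$ gives
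\begin{equation*}
\ell_k=E_k+\ip{b^{k-1},\lb^k-\lb^{k-1}}+\eta_k\ip{b^{k-1},b^k-b^{k-1}}.
\end{equation*}
The middle term is nonpositive because $b^{k-1}$ is normal to $\mathcal{C}_2$ at $\lb^{k-1}$.
Using \eqref{eq:fejer} again, we get
\begin{equation}\label{eq:feas_l}
2\eta_k\ell_k\leq2r_k^2+\eta_k^2\big(\norm{b^k}^2-\norm{b^{k-1}}^2\big)\leq r_k^2+\rho_{k-1}^2-\rho_k^2.
\end{equation}
In Lemma~\ref{le:action}, we have $\delta_k=-\frac{2}{k+2}$ and $\theta_kE_k=\frac{E_k}{k(k+2)}\leq r_k^2$.
For $m\geq2$, summing \eqref{eq:action} over $k<m$ gives
\begin{equation*}
E_m\leq E_1-\tfrac23\ell_1+\sum_{k=1}^{m-1}r_k^2+\sum_{k=2}^{m-1}\frac{k}{k+2}\,2\eta_k\ell_k+\frac{2\ell_m}{m+1}.
\end{equation*}
Here $\ell_1=E_1=2r_1^2$.
The weights $\frac{k}{k+2}$ increase and lie in $[0,1]$, so summation by parts gives $\sum_{k=2}^{m-1}\frac{k}{k+2}(\rho_{k-1}^2-\rho_k^2)\leq R^2$.
By \eqref{eq:minorant} at $\lb^{\star}$, we also have $\ell_m\leq m(m+1)r_mR$.
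Together with \eqref{eq:feas_l}, these estimates yield
\begin{equation*}
(mr_m)^2\leq E_m\leq2\sum_{k<m}r_k^2+R^2+2Rmr_m\leq3R^2+2Rmr_m.
\end{equation*}
Hence $mr_m\leq3R$.
Since $\lb^k\in\mathcal{C}_2$ and $\lt^{k+1}\in\mathcal{C}_1$, we conclude that $d_{\mathcal{C}_1}(\lb^k)+d_{\mathcal{C}_2}(\lb^k)\leq r_{k+1}\leq3R/(k+1)$.
\Eproof

\end{document}
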